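\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\eop}{~\raisebox{.5ex}{\fbox{}}\medskip}

\begin{document}

\title{\bf Constructing Admissible Exact Confidence Intervals in Finitely Many Steps Using the h-function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang's h-function process shrinks an exact confidence interval, but it may never stop and its limit may be inadmissible. We change the test statistic so that the result is admissible, with nuisance parameters and with no condition on ties: i) two steps suffice in regular continuous models; ii) $N$ steps suffice on $N$ sample points; iii) a limit of steps suffices in every dominated model. The counts in i) and ii) are optimal for statistics that do not use the model. For the original process, we show that in binomial and multinomial problems the error is eventually halved exactly at each step, so two iterates determine the limit. Wang's conjecture that a limit without ties is admissible is proved for regular continuous models and disproved for general models.
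\end{abstract}

\section{Introduction}
Inverting a family of level-$\alpha$ tests gives a confidence set, and filling the gaps of this set gives a $1-\alpha$ exact confidence interval, one whose coverage probability is never below $1-\alpha$. Such an interval can often be shortened at no cost. It is called admissible when no exact interval is properly contained in it.

Wang (2021) turned an interval $C_0$ into a test statistic and inverted the resulting tests to get a new interval $C_0^M$. His Theorems 1--3 state that $C_0^M$ is exact, that $C_0^M\subset C_0$ if $C_0$ is exact, and that the iterates $C_0^{Mk}$ then decrease to an exact interval $C_0^{M\infty}$. This limit can be inadmissible, as his modification of the Wald interval shows. He asked when it is admissible, conjectured that the absence of ties is enough, and asked whether another statistic would speed up the process.

Our first goal is to strengthen the conclusion of these theorems from ``an exact subinterval'' to ``an admissible subinterval'', using as few steps as possible. In a continuous model with positive densities and a compact range for the nuisance parameter, two steps are enough.

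Our second goal is to obtain $C_0^{M\infty}$ itself without passing to a limit. The process need not terminate even for five Bernoulli trials. However, in all the binomial and matched-pair problems of Wang (2021), each limit of $C_0^{M\infty}$ is, for large $k$, twice that of $C_0^{M(k+1)}$ minus that of $C_0^{Mk}$.

Our third goal is to examine the conjecture on infinite sample spaces. It fails in general and holds in regular continuous models. There it is even enough that the \emph{initial} interval has no ties, which can be checked in advance.

Several earlier results are close to ours. The journal version, Wang (2023), pursues the admissibility of $C_0^{M\infty}$. To our knowledge, its criteria concern ties on a finite sample space; we neither claim nor use them. The smallest one-sided interval under a given order goes back to Buehler (1957); see Lloyd and Kabaila (2003) and Wang (2010). Learned-Miller and Bissias (2025) characterize, through ties, the admissible one-sided bounds for a mean on a finite support. Our two steps apply Buehler's construction to one limit while charging for the noncoverage caused by the other. Shortening at one sample point at a time is the idea of Casella (1986), Kabaila and Byrne (2001) and Wang (2014) for one-parameter discrete families, and the countable case below is a direct extension of it. The general dominated case uses a standard exhaustion argument; a related countable construction for merging functions appears in Ming et al.\ (2026).

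Section 2 fixes the setting. Section 3 constructs the admissible intervals and shows that the step counts are optimal. Sections 4 and 5 treat the second and third goals, and Section 6 discusses limitations. The Appendix contains the proofs.

\section{A general setting}
The observation $X$ takes values in a Borel subset $S$ of a Euclidean space and has distribution $P_{(\theta,\eta)}$, $(\theta,\eta)\in H$, where $\eta$ is a nuisance parameter. The range $\Theta$ of $\theta$ is a closed subset of $\mathbb R$, and $0<\alpha<1$. All distributions have densities with respect to a probability measure $\mu$, to which ``null'' and ``a.e.'' refer. Let $S_a$ be the countable set of points with positive $\mu$-mass, and let $S_c=S\setminus S_a$. The set function
$$\pi_\theta(B)=\sup_\eta P_{(\theta,\eta)}(B)$$
is monotone, subadditive and continuous along increasing sequences of sets.

An interval has the form $C(x)=\Theta\cap[L(x),U(x)]$, with measurable limits $L=\inf C$ and $U=\sup C$. Test inversion can return the empty set, so we allow it, with $L=+\infty$ and $U=-\infty$. For $A\subset\Theta$, put $\overline A=\Theta\cap[\inf A,\sup A]$. Let
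$$R_C(\theta)=\{x:\theta\notin C(x)\}.$$
Then $C$ is exact if and only if $\pi_\theta(R_C(\theta))\le\alpha$ for all $\theta\in\Theta$. In particular, the intersection of a decreasing sequence of exact intervals is exact. An exact $C$ is \emph{admissible} if every exact $C'\subset C$ equals $C$ a.e. When $S=S_a$, this means equality at every sample point, as in Wang (2021). The limits of $C'$ are written $L'$ and $U'$.

\subsection{The h-function method}
For a statistic $T(x,\theta)$, let $K(x,\theta)=\{y:T(y,\theta)\le T(x,\theta)\}$. One \emph{step} of the method computes
\begin{equation}\label{step}
h(x,\theta)=\pi_\theta(K(x,\theta))\quad\mbox{and}\quad C_T(x)=\overline{\{\theta\in\Theta:h(x,\theta)>\alpha\}}.
\end{equation}
The set $\{x:h(x,\theta)\le\alpha\}$, if nonempty, is the union of an increasing sequence of sets $K(x_n,\theta)$ with $\pi_\theta(K(x_n,\theta))\le\alpha$. Hence $C_T$ is exact. Wang's $C^M$ is $C_T$ for
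\begin{equation}\label{t2}
T(x,\theta)=\min\{\theta-L(x),\,U(x)-\theta\}.
\end{equation}
For this statistic, $\theta\notin C(x)$ implies $K(x,\theta)\subset R_C(\theta)$, so $C^M\subset C$ when $C$ is exact. We write $C^{Mk}$ for the $k$th iterate and $C^{M\infty}=\bigcap_{k\ge1}C^{Mk}$.

\subsection{Regular models}
The model is \emph{regular} if $H=\Theta\times\Lambda$ for a compact metric space $\Lambda$, and the densities are continuous in $(\theta,\eta)$ and positive on $S_c$. Examples are the normal, logistic and Cauchy location models with the scale in a compact subset of $(0,\infty)$. No monotone likelihood ratio or invariance is assumed. By Scheff\'e's lemma, $P_{(\theta,\eta)}$ is then continuous in total variation. Compactness gives the following for each compact $J\subset\Theta$ and each $c\in\Theta$:

(R1) $\inf_{\theta\in J,\eta}P_{(\theta,\eta)}(G)>0$ if $G\subset S_c$ and $\mu(G)>0$;

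(R2) $\sup_{\theta\in J}\pi_\theta(B)\to0$ as $\mu(B)\to0$;

(R3) $\sup_B|\pi_\theta(B)-\pi_c(B)|\to0$ as $\theta\to c$.

\noindent By (R1), $\pi_\theta(B\cup G)>\pi_\theta(B)$ when such a $G$ is disjoint from $B$.

\section{Refining an exact interval to an admissible one}
\subsection{The refinement process}
Let $C$ be exact. For a measurable function $r\ge0$ on $S$, called a rank, replace (\ref{t2}) by
$$T(x,\theta)=\begin{cases}r(x)&\mbox{if }\theta\in C(x),\\-1&\mbox{if }\theta\notin C(x).\end{cases}$$
Then (\ref{step}) yields the exact interval
\begin{equation}\label{rank}
C^r(x)=\overline{\{\theta\in C(x):\pi_\theta(R_C(\theta)\cup\{r\le r(x)\})>\alpha\}}\subset C(x).
\end{equation}
We use three kinds of rank.

The \emph{set step} at $A\subset S$ has $r=0$ on $A$ and $r=1$ elsewhere. It changes $C$ only on $A$. For $A=\{a\}$ we call it the \emph{point step} at $a$.

The \emph{lower step} ranks $S_c$ by decreasing lower limit. Fix a one-to-one Borel map $\phi:S\to(0,1)$ to break ties, and let
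\begin{equation}\label{lower}
r(x)=\mu(S_c\cap\{L>L(x)\})+\phi(x)\,\mu(S_c\cap\{L=L(x)\}),\quad x\in S_c,
\end{equation}
with $r=2$ on $S_a$. This is the usual distributional transform, with $\phi$ in place of an auxiliary random number.

The \emph{upper step} is the same with $-U$ in place of $L$.

Finally, measure the size of an interval by
$$\Phi(C)=\int_{\{C\ne\emptyset\}}(1+\arctan U-\arctan L)\,d\mu.$$
Among the set steps that produce measurable limits, call one \emph{greedy} if it reduces $\Phi$ by at least half of the supremum of their reductions.

\begin{thm}\label{main}
Let $C_0$ be a $1-\alpha$ exact interval. In each case below, the steps produce a decreasing sequence of exact subintervals of $C_0$, and their intersection $C_*$ is admissible.

i) The model is regular and $C_0(x)$ is bounded for each $x\in S_c$. Take a lower step, an upper step, and then one point step at each point of $S_a$. Thus, if $\mu$ has no atoms, two steps give an admissible interval.

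ii) The model is arbitrary and $S=S_a$. Take one point step at each sample point, in any order. Thus, if $S$ has $N$ points, $N$ steps give an admissible interval.

iii) The model and the sample space are arbitrary. Take an infinite sequence of greedy set steps.
\end{thm}

An approximate interval or a point estimator $C_0$ is handled by starting from $C_0^M$. Starting from $C_0^{M\infty}$ gives an interval that is contained in Wang's final interval and improves it whenever any exact interval does. A point step inverts the h-function at a single sample point, so all $N$ steps in part ii) together need as many inversions as one computation of $C_0^M$.

On a finite sample space, the point steps can be confined to ties.

\begin{prop}\label{ties}
Let $S=S_a$ be finite and $C_0$ exact. Let $D_1=C_0^{r_1}$ for a one-to-one rank $r_1$ that lists $S$ by nonincreasing lower limit of $C_0$. Let $D_2=D_1^{r_2}$ for a one-to-one rank $r_2$ that lists $S$ by nondecreasing upper limit of $D_1$. Call $x$ tied if it shares its lower limit in $D_1$ with a point of smaller $r_1$, or its upper limit in $D_2$ with a point of smaller $r_2$. Then one point step at each tied point turns $D_2$ into an admissible interval.
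\end{prop}

\subsection{The smallest number of steps}
A rule is \emph{model-free} if it chooses the statistic $T$ of each step (\ref{step}) using only $S,\mu,\Theta,\alpha$ and the intervals obtained so far. The statistic may otherwise be arbitrary. Wang's process is model-free, and so are those in parts i) and ii) of Theorem~\ref{main}. A rule \emph{fails} if its last interval is not an admissible subinterval of $C_0$.

\begin{thm}\label{opt}
i) Let $S=S_a$ have $N\ge2$ points, and let $C_0\equiv\Theta=[0,1]$. Every model-free rule with fewer than $N$ steps fails in some regular model.

ii) There exist $S$, $\Theta$, an atomless $\mu$ and a bounded $C_0$ such that every model-free rule with one step fails in some regular model for which $C_0$ is exact.
\end{thm}

\section{Finding $C_0^{M\infty}$ from two iterates}
In this section and the next, $L_k$ and $U_k$ are the limits of $C_0^{Mk}$, $0\le k\le\infty$. Call a model on a finite $S$ \emph{tame} if, for every $B\subset S$, the set $\{\theta\in\Theta:\pi_\theta(B)>\alpha\}$ is a finite union of points and real intervals. By the Tarski--Seidenberg theorem, a projection of a semialgebraic set is semialgebraic (Bochnak, Coste and Roy, 1998). So a model is tame if $H$ is semialgebraic and the probabilities are polynomials in $(\theta,\eta)$. This covers a proportion and the difference of two independent or paired proportions.

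\begin{thm}\label{half}
Let $S$ be finite, the model tame, and $C_0$ exact and bounded. There is a $k_0$ such that the following hold for all $k\ge k_0$.

i) If $C_0^{M\infty}(x)$ is empty, so is $C_0^{Mk}(x)$.

ii) Otherwise,
\begin{equation}\label{extra}
L_\infty(x)=2L_{k+1}(x)-L_k(x),\qquad U_\infty(x)=2U_{k+1}(x)-U_k(x).
\end{equation}
\end{thm}

Thus the error of each limit is eventually $\gamma2^{-k}$ for a constant $\gamma\ge0$. Combining (\ref{extra}) with Theorem~\ref{main}, we obtain an admissible subinterval of $C_0^{M\infty}$ after $k_0+1+N$ steps. The constant $\gamma$ can be positive.
\medskip

{\bf Example 1}. (a process that never stops) Let $X\sim Bino(5,p)$ and $\alpha=0.05$. Let $C_0$ be the 90\% Clopper--Pearson interval with its lower limit at $x=5$ reduced to $0.4$. Then $U_0(0)=c=1-0.05^{1/5}\approx0.4507$, while $L_0(x)<0.35$ and $U_0(x)>0.65$ for $1\le x\le4$. Only one tail misses any given $p$, so $C_0$ is 95\% exact. No limit other than $L_0(5)$ can move inward, since a single tail would then have probability above $0.05$.

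Suppose $l=L_k(5)\in[0.4,c)$ and $p\in[l,c]$. If $p<(l+c)/2$, then $K(5,p)=\{5\}$ and $h=p^5<0.05$. Otherwise $K(5,p)=\{0,5\}$ and $h=p^5+(1-p)^5\ge1/16$. Therefore,
$$L_k(5)=c-2^{-k}(c-0.4).$$
No iterate is admissible. Formula (\ref{extra}) with $k=0$, or one point step at $x=5$, gives the admissible limit $c$ at once.\eop

\section{Deciding whether $C_0^{M\infty}$ is admissible}
For an atomless $\mu$, we say that an interval has \emph{no ties} if $\mu(L=c)=\mu(U=c)=0$ for every real $c$.

\begin{thm}\label{conj}
Suppose the model is regular, $\mu$ has no atoms and $\Theta=\mathbb R$. Let $C_0$ be an interval of any level with finite limits, and let $C_0^M(x)$ be bounded for each $x$. Then $C_0^{M\infty}$ is admissible under either of the following conditions:

i) $C_0$ has no ties;

ii) $C_0^{M\infty}$ has no ties and $\mu(L_\infty=U_\infty)=0$.
\end{thm}

Part ii) is Wang's conjecture for these models, where equality of the two limits is also counted as a tie. Part i) applies, for instance, to a point estimator with a continuous distribution, and it needs no knowledge of the limit. Compactness of the nuisance range cannot be dropped from either part.
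\medskip

{\bf Example 2}. (a conservative t-interval) For a normal sample with mean $\theta$ and unrestricted $\sigma>0$, let $C_0=[\bar X\mp b\hat\sigma/\sqrt n]$, where $\hat\sigma$ is the sample standard deviation and $b>t_{\alpha/2,n-1}$. We adapt the one-sided calculation in Example 8 of Wang (2021). If $\theta$ is interior to $C_0(x)$, the statistic (\ref{t2}) is positive at $x$, while $T(X,\theta)\to0$ in probability under $(\theta,\sigma)$ as $\sigma\to0$. So $h(x,\theta)=1$ and $C_0^{M\infty}=C_0$. This interval has no ties, yet it properly contains the t-interval.\eop

{\bf Example 3}. (all limits distinct) Let $S=\mathbb Q$, $\Theta=\mathbb R$, $\alpha<1/2$ and $C_0(x)=[x,x+\sqrt2]$. No two confidence limits are equal. Given $\theta$, let $\eta$ range over the nonzero rationals in $[\theta-\sqrt2,\theta]$. Let $X=\eta$ with probability $1-\alpha$, and $X=0$ otherwise. Then $C_0$ is exact. If $\theta$ is interior to $C_0(x)$, an $\eta$ close to $\theta$ belongs to $K(x,\theta)$, so $h(x,\theta)\ge1-\alpha>\alpha$. Hence $C_0^{M\infty}=C_0$. But $C_0(0)$ can be replaced by any subinterval without losing exactness. The conjecture is therefore false on countable sample spaces.\eop

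\section{Discussions}
Statistic (\ref{t2}) lets both limits compete for the unused noncoverage probability. On a finite sample space, this competition causes the halving in Theorem~\ref{half}. The ranks in Section 3 give priority to one side or one point at a time, and a limit that cannot be moved at one stage cannot be moved later.

The price is that $C_*$ depends on the priority chosen and need not retain a symmetry of $C_0$. A few steps of Wang's process may be taken first to treat the two sides alike. Admissibility under inclusion also does not imply minimal total length; Peer and Azriel (2023) study that problem numerically for two proportions.

Two questions remain open. Theorem~\ref{half} provides no explicit value of $k_0$. For continuous models with a noncompact nuisance range, part iii) of Theorem~\ref{main} guarantees an admissible subinterval, but its steps depend on the model and may be infinite in number.

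\section*{Appendix}

\begin{lem}\label{pt}
Let $D$ result from the point step at $a$ applied to an exact $C$. Then $C'(a)=D(a)$ for every exact $C'\subset D$.
\end{lem}

{\bf Proof}. Suppose $\pi_\theta(R_C(\theta)\cup\{a\})>\alpha$. Since $R_C(\theta)\subset R_{C'}(\theta)$, exactness of $C'$ forces $\theta\in C'(a)$. By (\ref{rank}), $D(a)\subset C'(a)$.\eop

\begin{lem}\label{low}
In a regular model, let $C$ be exact with $C(x)$ bounded for $x\in S_c$, and let $D$ result from the lower step. Call $x$ exceptional if $D(x)=\{c\}$, where $c$ is isolated in $\Theta$ from the left but not from the right. Then the limits $L_D,U_D$ of $D$ are measurable, and every exact $C'\subset D$ has $L'(x)=L_D(x)$ for a.e.\ nonexceptional $x\in S_c$.
\end{lem}

{\bf Proof}. Each set $S_c\cap\{r=s\}$ is null. Indeed, $r$ is one-to-one on each of the countably many level sets of $L$ in $S_c$ with positive measure. On the rest of $S_c$, $r$ is the survival function of $L$ evaluated at $L$. An interval on which that function is constant carries no mass except possibly at its left endpoint, and the levels of positive mass have been removed.

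Define
$$V_s=S_c\cap\{r\le s\},\quad E_s=\{\theta\in\Theta:\pi_\theta(R_C(\theta)\cup V_s)>\alpha\},\quad \ell(s)=\inf E_s.$$
The function $\ell$ is nonincreasing and equals $+\infty$ for $s\le0$. For $x\in S_c$ we have $D(x)=\overline{C(x)\cap E_{r(x)}}$, while $D=C$ on $S_a$.

The set $O=\{(\theta,s):\theta\in E_s\}$ is open in $\Theta\times\mathbb R$. To see this, let $c\in E_s$. For a small $\delta>0$, the set $B=\{L>c+\delta\}\cup\{U<c-\delta\}\cup V_{s-\delta}$ has $\pi_c(B)>\alpha$. It lies in $R_C(\theta)\cup V_{s'}$ for all $(\theta,s')$ near $(c,s)$, and (R3) applies. Now $S_c\cap\{L_D<q\}$ is the inverse image, under $(L,U,r)$, of a projection of the $\sigma$-compact set
$$\{(l,u,s,\theta):l\le\theta\le u,\ \theta<q,\ (\theta,s)\in O\}.$$
So $L_D$ is measurable, and likewise $U_D$.

For $x,y\in S_c$, (\ref{lower}) shows that $L(y)<L(x)$ implies $r(y)\ge r(x)$. Hence, for $\theta<L(x)$, we have $V_{r(x)}\subset R_C(\theta)$ up to a null set, and so $\theta\notin E_{r(x)}$. It follows that
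\begin{equation}\label{ell}
L_D(x)\ge\ell(r(x)),\quad\mbox{with equality if }D(x)\ne\emptyset.
\end{equation}

Let $x\in S_c$ be nonexceptional with $L_D(x)<L'(x)$. There is a rational $q$ such that
\begin{equation}\label{q}
L_D(x)<q<L'(x)\quad\mbox{and}\quad\Theta\cap[L_D(x),q)\subset C(x).
\end{equation}
This is clear if $L_D(x)<U(x)$. If $L_D(x)=U(x)=c$, then $D(x)=\{c\}$ and $c$ is the minimum of the open set $E_{r(x)}$. So $c$ is isolated from the left. As $x$ is nonexceptional, $c$ is also isolated from the right, and any $q$ slightly above $c$ works.

If the lemma fails, (\ref{q}) holds with a single $q$ on a set $G\subset S_c$ of positive measure. Since the level sets of $r$ in $S_c$ are null, we can fix $x\in G$ such that $G'=G\cap\{r>r(x)\}$ has positive measure. Put $c=L_D(x)=\ell(r(x))$, which is finite. By (\ref{ell}), $L_D\le c$ on $G'$. So (\ref{q}) gives
\begin{equation}\label{gp}
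G'\subset R_{C'}(\theta)\setminus R_C(\theta)\quad\mbox{for }\theta\in\Theta\cap[c,q).
\end{equation}
Let $J=\Theta\cap[c,q]$, and let $\kappa>0$ be the infimum in (R1) for $G'$ and $J$.

Let $s_1=\inf\{s:\ell(s)\le c\}\in[0,r(x)]$. Choose $s^-<s_1\le s^+\le r(x)$, with $s^+>s_1$ unless $s_1=r(x)$. Then $\ell(s^+)=c<\ell(s^-)$. By (R2), we may take both numbers so close to $s_1$ that $\pi_\theta(V_{s^+}\setminus V_{s^-})<\kappa$ on $J$.

Pick $\theta\in E_{s^+}$ with $c\le\theta<\min\{q,\ell(s^-)\}$. By (\ref{ell}), $V_{s^-}\subset R_{C'}(\theta)$. By (\ref{gp}) and $s^-<r(x)$, the set $G'$ lies in $R_{C'}(\theta)$ and is disjoint from $R_C(\theta)\cup V_{s^-}$. Therefore,
$$\pi_\theta(R_{C'}(\theta))\ge\pi_\theta(R_C(\theta)\cup V_{s^-})+\kappa>\pi_\theta(R_C(\theta)\cup V_{s^+})>\alpha,$$
contrary to the exactness of $C'$.\eop

{\bf Proof of Theorem~\ref{main}}. The intervals are exact and decreasing by (\ref{rank}), so $C_*$ is exact. Let $C'\subset C_*$ be exact. In parts i) and ii), Lemma~\ref{pt} gives $C'=C_*$ on $S_a$. This proves part ii).

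For part i), let $D_1$ and $D_2$ be the intervals after the first two steps, so that $C'\subset C_*\subset D_2\subset D_1$. Apply Lemma~\ref{low} to the first step and its mirror image to the second, and discard the two null sets. Let $x\in S_c$ with $D_2(x)\ne\emptyset$. If $D_2(x)$ has more than one point, $x$ is exceptional for neither step. Then $L'(x)=L_{D_1}(x)$ and $U'(x)=U_{D_2}(x)$, so $C'(x)=D_2(x)$. If $D_2(x)=\{c\}$, then $x$ cannot be exceptional for both steps, since the two conditions on $c$ are incompatible. So $L'(x)$ or $U'(x)$ is finite, and again $C'(x)=D_2(x)$. Thus $C'=C_*$ a.e.

For part iii), let $D_k$ be the interval after $k$ steps. As $\Phi$ is bounded, its successive reductions tend to zero. Suppose $C'\ne C_*$ on a set of positive measure. We contradict greediness by finding a set $A$ whose set step reduces $\Phi(D_k)$ by an amount bounded away from zero.

First suppose $A=\{C'=\emptyset\ne C_*\}$ has positive measure. Then $R_{D_k}(\theta)\cup A\subset R_{C'}(\theta)$ for all $\theta$. The step at $A$ empties $D_k$ on $A$ and reduces $\Phi$ by at least $\mu(A)$.

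Otherwise, by symmetry, we may suppose that $A=\{L_*<q<L'<\infty\}$ has positive measure for some rational $q$, where $L_*=\inf C_*$. The same inclusion holds for $\theta\le q$. Hence $E=\{\theta:\pi_\theta(R_{D_k}(\theta)\cup A)>\alpha\}$ lies in $(q,\infty)$. On $A$ we have $L_{D_k}<q<U_{D_k}$, and the new interval is $\overline{E\cap(q,U_{D_k}(x)]}$. Its limits are monotone functions of $U_{D_k}(x)$, hence measurable. The reduction is at least $\int_A(\arctan q-\arctan L_*)\,d\mu>0$.\eop

{\bf Proof of Proposition~\ref{ties}}. By Lemma~\ref{pt}, it is enough to show $C'(x)=D_2(x)$ for each exact $C'\subset D_2$ and each untied $x$ with $D_2(x)\ne\emptyset$. Let
$$E=\{\theta:\pi_\theta(R_{C_0}(\theta)\cup\{r_1\le r_1(x)\})>\alpha\},\qquad c=\inf E.$$
As in (\ref{ell}), $L_{D_1}(x)=c$, and $L_{D_1}(y)\ge c$ when $r_1(y)<r_1(x)$. The last inequality is strict because $x$ is untied. If $L'(x)>c$, a point $\theta\in E$ close enough to $c$ has $R_{C_0}(\theta)\cup\{r_1\le r_1(x)\}\subset R_{C'}(\theta)$, which is impossible. So $L'(x)=L_{D_1}(x)$. In the same way, $U'(x)=U_{D_2}(x)$.\eop

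{\bf Proof of Theorem~\ref{opt}}. i) Let $\Lambda=S$, and first let $P_{(\theta,\eta)}=\delta_\eta$, the point mass at $\eta$. Every step then returns $[0,1]$. Let $T_1,\dots,T_m$, $m<N$, be the statistics chosen by the rule. Some $a\in S$ is not the unique minimizer of any $T_j(\cdot,0)$.

Fix $b\ne a$ and change $P_{(\theta,a)}$ to $\theta\delta_a+(1-\theta)\delta_b$. In this regular model, $\pi_\theta(\{a\})=\theta$, and $\pi_\theta(B)=1$ for every other nonempty $B$. For each $T_j$ we have $h(x,0)=h(x,1)=1$ at all $x$. By induction, the rule chooses the same statistics and always returns $[0,1]$. But the interval at $a$ can be shortened to $[\alpha,1]$.

ii) Let $\mu$ be uniform on three disjoint unit segments $A_1,A_2,A_3$, and let $\Theta=\{1,\dots,5\}$. On these segments let $C_0$ be $\{1,2,3,4\}$, $\{2,3,4,5\}$ and $\{3\}$, respectively. There is no nuisance parameter. Each distribution is uniform within each segment and is given by its three masses. Fix $0<\epsilon<\min\{\alpha/2,1-\alpha\}$ and put
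\begin{align*}
P_1&=(1-\alpha,\tfrac\alpha2,\tfrac\alpha2),&P_3&=(\tfrac{1-\epsilon}2,\tfrac{1-\epsilon}2,\epsilon),\\
P_5&=(\tfrac\alpha2,1-\alpha,\tfrac\alpha2),&Q&=(\tfrac{1-\alpha}2,\tfrac{1-\alpha}2,\alpha).
\end{align*}
Model I has $(P_2,P_4)=(P_1,Q)$, and its mirror image, Model II, has $(P_2,P_4)=(Q,P_5)$. Both are regular, and $C_0$ is exact in both.

The set $W=\{x:h(x,3)\le\alpha\}$ is the same in both models, and $P_3(W)\le\alpha$. By symmetry, assume $P_3(W\cap A_2)\le\alpha/2$, and take Model I. Suppose $C_T\subset C_0$. The noncoverage of $C_0$ equals $\alpha$ at $\theta=1$ and $\theta=4$, so $C_T=C_0$ a.e.\ on $A_1$. Thus $R_{C_T}(3)\subset(W\cap A_2)\cup A_3$ up to a null set.

Since $P_3(A_2)>\alpha/2$, there is a set $G\subset A_2\setminus W$ with $0<P_3(G)\le\alpha/2-\epsilon$. For $x\in G$, replace $C_T(x)$, which contains 3, by $C_T(x)\cap\{4,5\}$. The noncoverage at 3 is at most $\alpha$, that at 2 is at most $P_2(A_2\cup A_3)=\alpha$, and the others are unchanged. So $C_T$ is inadmissible.\eop

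{\bf Proof of Theorem~\ref{half}}. Part i) holds because the intervals are compact and decreasing. For large $k$, the points with empty intervals belong to every set $K_k(x,\theta)$, where $K_k$ refers to (\ref{t2}) for $C_0^{Mk}$. Let $S'$ consist of the remaining points. On $S'$, the errors $L_\infty(x)-L_k(x)$ and $U_k(x)-U_\infty(x)$ decrease to zero. Call a limit \emph{moving} if its error is positive for all $k$. The other errors are eventually zero. Below, $k$ is always sufficiently large.

\emph{A formula for one step.} Let $m_k(x)=(L_k(x)+U_k(x))/2$. For real $\theta\le m_k(x)$,
\begin{equation}\label{K}
S\setminus K_k(x,\theta)=\{y\in S':L_k(y)<L_k(x),\ U_k(y)>2\theta-L_k(x)\}.
\end{equation}
So $K_k(x,\theta)$ is a nondecreasing, right-continuous step function of $\theta$ up to $m_k(x)$. By symmetry it is nonincreasing afterward.

Suppose the lower limit at $x$ is moving, and let $c=L_\infty(x)$. By tameness, there are $\delta>0$ and a family ${\cal B}_c$ of subsets of $S$, closed under taking supersets, such that for $c-\delta<\theta<c$,
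$$\theta\in\Theta\mbox{ and }\pi_\theta(B)>\alpha\quad\mbox{if and only if}\quad B\in{\cal B}_c.$$
Since $c-\delta<L_k(x)\le L_{k+1}(x)<c$ and $K_k(x,\cdot)$ is largest at $m_k(x)$,
\begin{equation}\label{next}
L_{k+1}(x)=\min\{\theta\in[L_k(x),m_k(x)]:K_k(x,\theta)\in{\cal B}_c\}.
\end{equation}

\emph{The orders stabilize.} Suppose the lower limits at $x$ and $z$ are both moving to $c$, and $L_k(z)\le L_k(x)$. Put $\theta=L_{k+1}(x)$. If $m_k(z)\le\theta$, then $L_{k+1}(z)\le\theta$ by (\ref{next}). Otherwise (\ref{K}) gives $K_k(z,\theta)\supset K_k(x,\theta)$, with the same conclusion. Thus the relation $L_k(z)\le L_k(x)$ stays true once it is true, and so it is eventually independent of $k$. This is also so if the two limits converge to different values, or if one of them is not moving. Hence the ordering of $S'$ by $L_k$, including its ties, is eventually fixed. The same holds for $U_k$.

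\emph{A linear recursion.} Return to $x$. The set $Y=\{y\in S':L_k(y)<L_k(x)\}$ is now fixed, and for $\theta\le m_k(x)$,
$$K_k(x,\theta)=(S\setminus Y)\cup\{z\in Y:U_k(z)\le2\theta-L_k(x)\}.$$
If $S\setminus Y\in{\cal B}_c$, then (\ref{next}) makes $L_k(x)$ eventually constant, which is excluded. Let $y\in Y$ have the smallest upper limit subject to
$$(S\setminus Y)\cup\{z\in Y:U_k(z)\le U_k(y)\}\in{\cal B}_c.$$
It exists by (\ref{next}) and can be chosen independently of $k$. Then
$$L_{k+1}(x)=\max\{L_k(x),\,(L_k(x)+U_k(y))/2\}.$$
If $U_k(y)\le L_k(x)$ held once, it would persist, and $L_k(x)$ would again be eventually constant. So $2L_{k+1}(x)=L_k(x)+U_k(y)$, and $U_\infty(y)=c$.

The same argument applies to upper limits. Hence each moving limit, with error $e_k$, has a fixed partner, with error $e'_k$, such that
\begin{equation}\label{rec}
2e_{k+1}=e_k-e'_k.
\end{equation}

\emph{No partner is moving.} Since $e_{k+1}>0$, we have $e'_k<e_k$. So a chain of successive partners has no cycle and must reach a limit that is not moving. If some partner were moving, we could therefore find a moving limit whose partner is moving and whose partner's partner is not. For this limit, (\ref{rec}) applied to its partner gives $e'_k=\gamma2^{-k}$ with $\gamma>0$. Then
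$$2^{k+1}e_{k+1}=2^ke_k-\gamma$$
for all large $k$, and $e_k$ becomes negative. This is impossible. So $e'_k=0$ eventually in (\ref{rec}), and every error satisfies $2e_{k+1}=e_k$. This is (\ref{extra}).\eop

{\bf Proof of Theorem~\ref{conj}}. Write $C_k=C_0^{Mk}$. Let $T_k$ be (\ref{t2}) for $C_k$, and let $h_k$ be its h-function. Put
$$F_k(\theta,t)=\pi_\theta(\{y:T_k(y,\theta)\le t\}),$$
so that $h_k(x,\theta)=F_k(\theta,T_k(x,\theta))$. Each $T_k(y,\cdot)$ is 1-Lipschitz or identically $-\infty$. By (R2) and (R3), $F_k$ is upper semicontinuous on $\mathbb R^2$. So $\{F_k>\alpha\}$ is $\sigma$-compact, and the projection argument in Lemma~\ref{low} shows inductively that all limits are measurable. Let $C'\subset C_\infty$ be exact.

\emph{Under i), no $C_k$ with $k<\infty$ has ties.} Suppose $C_k$ has none. Then $\{T_k(\cdot,c)=t\}$ is null for all real $c$ and $t$, so $F_k$ is continuous by (R2) and (R3). If a limit of $C_{k+1}(x)$ equals $c$, continuity gives $h_k(x,c)=\alpha$. That is, $T_k(x,c)$ lies in the interval $I=\{t:F_k(c,t)=\alpha\}$. For $t<t'$ in $I$, the set $\{t<T_k(\cdot,c)\le t'\}$ is null by (R1). So $\{T_k(\cdot,c)\in I\}$ is null, and $C_{k+1}$ has no ties.

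\emph{Under i), $C'\ne\emptyset$ a.e.\ on $\{C_2\ne\emptyset\}$.} We have $F_1(\theta,0)\le\alpha$ and $F_1(\theta,t)\to1$ as $t\to\infty$. Hence
$$\tau(\theta)=\min\{t\ge0:F_1(\theta,t)\ge\alpha\}$$
is finite and lower semicontinuous, and $F_1(\theta,\tau(\theta))=\alpha$. In particular, $h_1(x,\theta)>\alpha$ implies $T_1(x,\theta)>\tau(\theta)$. Define
$$Z=\{z:\tau(z)\le\tau(\theta)+|\theta-z|\mbox{ for all }\theta\},\qquad B_z=\{y:T_1(y,z)\le\tau(z)\}.$$

Let $z\in Z$ and $L_2(y)<z<U_2(y)$. There are $\theta_1<z<\theta_2$ with $T_1(y,\theta_i)>\tau(\theta_i)$. So
$$z-L_1(y)>z-\theta_1+\tau(\theta_1)\ge\tau(z),$$
and likewise $U_1(y)-z>\tau(z)$. Thus $y\notin B_z$. As $C_2$ has no ties, $B_z\subset R_{C'}(z)$ up to a null set. Since $\pi_z(B_z)=\alpha$, (R1) implies
\begin{equation}\label{keep}
z\in C'(x)\quad\mbox{for a.e.\ }x\notin B_z.
\end{equation}

Now let $C_2(x)\ne\emptyset$, so that $T_1(x,\theta_0)>\tau(\theta_0)$ for some $\theta_0$. As in Ekeland's (1974) variational principle, take a minimizer $z$ of $\tau(\theta)+|\theta-\theta_0|$. The triangle inequality gives $z\in Z$, and
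$$T_1(x,z)>\tau(\theta_0)-|z-\theta_0|\ge\tau(z).$$
So the sets $S\setminus B_z$, $z\in Z$, cover $\{C_2\ne\emptyset\}$. They are inverse images of open quadrants of $\mathbb R^2$ under $(L_1,U_1)$, so countably many of them suffice. The claim follows from (\ref{keep}).

\emph{No limit can be moved.} Under either condition, we now have $C'=C_\infty$ a.e.\ where $C_\infty$ has at most one point. Write $L=L_\infty$ and $U=U_\infty$. If $C'\ne C_\infty$ on a set of positive measure, then by symmetry we may assume that $G=\{L<q<\min(L',U)\}$ has positive measure for some rational $q$. Choose $x_0\in G$ so that $G'=G\cap\{L\le c\}$ has positive measure, where $c=L(x_0)$. Let
$$B=\{L>c\}\cup\{U\le c\}.$$
For $c<\theta<q$, the set $R_{C'}(\theta)$ contains $\{L>\theta\}\cup\{U\le c\}\cup G'$. Letting $\theta\downarrow c$ and using (R3), we get $\pi_c(B\cup G')\le\alpha$. As $G'$ is disjoint from $B$, (R1) gives $\pi_c(B)<\alpha$. By (R2) and (R3), there is an $\epsilon>0$ such that
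\begin{equation}\label{slack}
\pi_\theta(B\cup W)<\alpha\quad\mbox{whenever }|\theta-c|\le\epsilon\mbox{ and }\mu(W)<2\epsilon.
\end{equation}
Choose $\delta\in(0,\epsilon)$ so that
$$W_1=\{c-3\delta\le L<c\}\cup\{c<U\le c+3\delta\}$$
has measure less than $\epsilon$.

Let $A=\{L=c\}$. There are $k\ge1$ and $x\in A$ such that $L_k(x)>c-\delta$ and
$$W_2=\{y\in A:L_k(y)\ge L_k(x)\}$$
has measure less than $\epsilon$. Indeed, if $A$ is null, take $x=x_0$ and $k$ large. Otherwise condition i) holds. Take $k$ with $\mu(A\cap\{L_k>c-\delta\})>0$. Since $C_k$ has no ties, some $v>c-\delta$ has $0<\mu(A\cap\{L_k\ge v\})<\epsilon$, and any $x$ in this last set will do.

Let $L_k(x)\le\theta\le c+\delta$. Then $T_k(x,\theta)\le\theta-L_k(x)<2\delta$. Every $y\notin B\cup W_1\cup W_2$ has $L_k(y)<L_k(x)$ and $U_k(y)>c+3\delta$, and hence $T_k(y,\theta)>T_k(x,\theta)$. By (\ref{slack}), $h_k(x,\theta)<\alpha$. Therefore $L_{k+1}(x)\ge c+\delta$, which contradicts $L(x)=c$.\eop

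\section*{References}
\begingroup
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}

\hspace*{-1.5em}Bochnak, J., Coste, M. and Roy, M.-F. (1998). {\it Real Algebraic Geometry}. Springer.

Buehler, R. J. (1957). ``Confidence Intervals for the Product of Two Binomial Parameters,'' {\it Journal of the American Statistical Association}, 52, 482--493.

Casella, G. (1986). ``Refining Binomial Confidence Intervals,'' {\it Canadian Journal of Statistics}, 14, 113--129.

Ekeland, I. (1974). ``On the Variational Principle,'' {\it Journal of Mathematical Analysis and Applications}, 47, 324--353.

Kabaila, P. and Byrne, J. (2001). ``Exact Short Poisson Confidence Intervals,'' {\it Canadian Journal of Statistics}, 29, 99--106.

Learned-Miller, E. and Bissias, G. (2025). ``On the Admissibility of Bounds on the Mean of Discrete, Scalar Probability Distributions from an iid Sample,'' arXiv:2502.17223.

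Lloyd, C. J. and Kabaila, P. (2003). ``On the Optimality and Limitations of Buehler Bounds,'' {\it Australian and New Zealand Journal of Statistics}, 45, 167--174.

Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). ``A Triply Efficient Finite-sample Confidence Interval for Bounded Means,'' arXiv:2607.18661.

Peer, A. and Azriel, D. (2023). ``Optimal Confidence Interval for the Difference of Proportions,'' arXiv:2308.16650.

Wang, W. (2010). ``On Construction of the Smallest One-sided Confidence Interval for the Difference of Two Proportions,'' {\it The Annals of Statistics}, 38, 1227--1243.

Wang, W. (2014). ``An Iterative Construction of Confidence Interval for a Proportion,'' {\it Statistica Sinica}, 24, 1389--1410.

Wang, W. (2021). ``A Unified Approach for Constructing Confidence Intervals and Hypothesis Tests Using h-function,'' arXiv:2108.11578.

Wang, W. (2023). ``On Construction of Optimal Exact Confidence Intervals,'' {\it Statistica Sinica}, 33, 2739--2762.

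\endgroup
\end{document}
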